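# The attainable set of the heat equation on an interval with finitely many bilinear controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $(-1,1)$, with Dirichlet boundary conditions, we study the equation
$$u_t-u_{xx}+\sum_{j=1}^d p_j(t)\mu_j(x)u=0,$$
where the $p_j$ are scalar $L^2$ controls. The potentials $\mu_j$ are holomorphic near the closed square with diagonal $[-1,1]$. They satisfy a rank condition at the endpoints and a saturation condition. The pair $1+\cos x$, $x+\sin x$ is an example. We determine exactly the set of states attainable from any initial state in $L^2$, in any positive time. It is described by a regularity condition of Bergman type on the square and by Sturm's bound on the number of zeros. The required regularity increases with the order of vanishing of the target at the endpoints. For potentials holomorphic near the square the rank condition is necessary, so two is the least number of controls for which this description holds.

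## 1. Introduction

In the real Hilbert space $X=L^2(I)$, with $I=(-1,1)$, consider the system
$$u_t-u_{xx}+Vu=0,\qquad u(t,\pm1)=0,\qquad u(0)=u_0,\qquad V(t,x)=\sum_{j=1}^d p_j(t)\mu_j(x).\tag{1.1}$$
The potentials $\mu_j$ are fixed and $p\in L^2(0,T;\mathbb R^d)$ is a bilinear control. Let $S_T(u_0)$ be the set of all the final states $u(T)$.

Ball, Marsden and Slemrod [6] proved that $\bigcup_T S_T(u_0)$ has dense complement in $X$. Alabau-Boussouira, Cannarsa and Urbani [3] showed that one suitable control nevertheless steers the system exactly to the ground state solution. They obtained this in any time from nearby data, and in large time from data in a strip. The question left between these results is what $S_T(u_0)$ actually is. We answer it for a class of potentials.

Let $D=\{z\in\mathbb C:|\mathrm{Re}\,z|+|\mathrm{Im}\,z|<1\}$. All holomorphic functions below are real on the real axis. As a first example, take $\mu_1=1+\cos x$ and $\mu_2=x+\sin x$. For every $T>0$ and every nonzero $u_0\ge0$, we show that $S_T(u_0)$ consists precisely of the functions $f$ holomorphic in $D$ such that
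$$f^{(4)}\in L^2(D),\qquad f(\pm1)=f''(\pm1)=0,\qquad f'(\pm1)\ne0,\qquad f>0\ \text{ in } I.\tag{1.2}$$

Let $\mathcal O$ be the space of functions holomorphic near $\overline D$. Our general hypotheses are the following.

- **(H1)** $\mu_1,\dots,\mu_d\in\mathcal O$.
- **(H2)** The vectors $(\mu_j'(-1),\mu_j'(1))$ span $\mathbb R^2$.
- **(H3)** The only closed convex cone $\mathcal K\subset C(\overline I)$ which contains all $\pm\mu_j$, and contains $(\phi')^2$ whenever $\pm\phi\in\mathcal K\cap C^\infty(\overline I)$, is $C(\overline I)$.

When $u_0$ changes sign, zeros of the solution can reach the boundary at time $T$. To describe the resulting states we need a scale of spaces. Let $D_r$ be the open square with diagonal $(0,r)$. The coordinates $\xi_\pm=1\mp x$ map $D$ onto $D_2$. Let $\mathcal W_n$ consist of the functions $\phi$, holomorphic in $D_r$ for some $r>2$, such that $\xi^{k-1}\phi^{(k)}\in L^2(D_r)$ for $1\le k\le n$. For a pair $m=(m_-,m_+)$ of nonnegative integers, set
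$$\mathcal Y_m=\Big\{f_0+\sum_\pm \xi_\pm^{2m_\pm+3}\phi_\pm(\xi_\pm)\ :\ f_0\in\mathcal O,\ \phi_\pm\in\mathcal W_{m_\pm+4}\Big\}.$$
Cauchy's estimates give $|\phi^{(k)}(\xi)|\le C_k\xi^{-k}$ for $k\ge1$ and $0<\xi\le2$. Hence, on $\overline I$, the elements of $\mathcal Y_m$ are of class $C^{2m_\pm+2}$ near $\pm1$. Define
$$\mathcal X_m=\{f\in\mathcal Y_m: f^{(2j)}(\pm1)=0\ \text{ for } 0\le j\le m_\pm+1\}.$$
We shall see that
$$\mathcal X:=\mathcal X_{(0,0)}=\{f \text{ holomorphic in } D:\ f^{(4)}\in L^2(D),\ f(\pm1)=f''(\pm1)=0\}.\tag{1.3}$$

Let $\mathcal E_m$ be the set of $f\in\mathcal X_m$ that vanish to order exactly $2m_\pm+1$ at $\pm1$, and let $\mathcal E=\bigcup_m\mathcal E_m$. For $f\in\mathcal E_m$ put
$$n(f)=m_-+m_++\#\{\text{zeros of } f \text{ in } I,\text{ with multiplicity}\},\qquad \sigma(f)=(-1)^{m_-}\lim_{x\downarrow-1}\operatorname{sign}f(x).$$
Our first result identifies the final states of all trajectories.

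**Theorem 1.1.** *Assume (H1).*

*(i) Let $u$ solve (1.1) on $[0,T]$, with $u_0\neq0$. Then $f=u(T)\in\mathcal E$. For $t<T$ close to $T$, the state $u(t)$ belongs to $\mathcal E_{(0,0)}$, has exactly $n(f)$ zeros in $I$, all simple, and has sign $\sigma(f)$ near $-1$.*

*(ii) If (H2) also holds, every $f\in\mathcal E$ is the final state of some solution of (1.1) on an interval of positive length.*

Thus each zero absorbed by an endpoint forces one more square integrable derivative along the two open sides of $D$ adjacent to that endpoint.

For $\sigma=\pm1$ and $n\geq0$, let $\Sigma(\sigma,n)$ be the set of $v\in X$ for which there are intervals $I_0<\dots<I_n$ in $I$ with $\sigma(-1)^i\int_{I_i}v>0$ for all $i$. Our main result is global.

**Theorem 1.2.** *Assume (H1), (H2) and (H3). For every $u_0\in X\setminus\{0\}$ and every $T>0$,*
$$S_T(u_0)=\{f\in\mathcal E:\ u_0\in\Sigma(\sigma(f),n(f))\}.\tag{1.4}$$
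*In particular, if $u_0\ge0$, then $S_T(u_0)$ is the set described by (1.2).*

Under (H1), the rank condition cannot be removed.

**Theorem 1.3.** *Assume that (H1) holds and (H2) fails, as it does when $d=1$. Then the union of the sets $S_T(u_0)$ over all $T>0$ and $u_0\in X$ is meagre in $\mathcal X$, for the norm $\|f^{(4)}\|_{L^2(D)}$. In particular, (1.4) fails for every $u_0\ne0$.*

The proofs start from the identity $(Vu)_{xx}=2V_xu_x$ at $x=\pm1$. It makes the bilinear control act on $u_{xxxx}$ as a boundary control, with coefficient $u_x(t,\pm1)$. The main difficulty is that this coefficient vanishes like $(T-t)^{m_\pm}$. We work with norms that degenerate at time $T$ and invert the principal part of the control operator explicitly.

We now recall related work. Exact bilinear controllability to eigensolutions is studied in [3, 4]. Duca, Pozzoli and Urbani [13] reach the ground state on the circle from any positive $H^3$ state in any time, with five controls. Approximate controllability between states with the same sign changes, by controls that also depend on $x$, is proved in [10, 11]. In these works the target is a particular trajectory or is reached only approximately. For Schrödinger equations, an open set of targets is reached in [8], and global exact controllability is proved in [21], using time reversibility.

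For the linear heat equation with boundary controls, the reachable space was identified by Hartmann and Orsoni [16], building on [17, 22]. We rely on their theorem. Ervedoza, Le Balc'h and Tucsnak [14] showed that the heat semigroup acts on this space and used this fact to treat perturbed equations. Section 2 uses their idea. See also [15, 18] for reachability of analytic states with additive boundary controls. The saturation and degree arguments of Section 4 go back to Agrachev and Sarychev [1], and we use the bilinear form of saturation developed in [9, 12, 13]. The splitting of multiple zeros along Hermite polynomials is due to Sturm, see [5].

Section 2 describes the spaces $\mathcal X_m$ and proves a smoothing property. Theorem 1.1 is proved in Section 3, and Theorems 1.2 and 1.3 in Section 4. Section 5 gives examples.

## 2. Preliminaries

We assume (H1) throughout. In a formula that concerns a single endpoint we drop the sign, writing $\xi$ and $m$ for $\xi_\pm$ and $m_\pm$.

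Let $A=-\partial_x^2$ with Dirichlet conditions, with eigenfunctions $\varphi_k(x)=\sin(k\pi(1+x)/2)$. Let $U_p(t,s)$ be the propagator of (1.1) on $X$. We use the following standard facts. The propagator depends continuously on $p$ and satisfies $\|A^{1/2}U_p(t,s)\|\le C(t-s)^{-1/2}$. Away from the initial time, solutions lie in $H^1_t(X)\cap L^2_t(D(A))$. The propagator is injective, by backward uniqueness [7]. Its adjoint is the propagator of the time-reversed control, so it also has dense range.

Let $L^2_a(\Omega)$ be the Bergman space of square integrable holomorphic functions on $\Omega$. Set $\Delta=\{|\arg\xi|<\pi/4\}$ and
$$k(s,\xi)=\frac{\xi\, e^{-\xi^2/4s}}{2\sqrt\pi\, s^{3/2}},\qquad K\gamma(\xi)=\int_0^\infty k(s,\xi)\gamma(s)\,ds .$$

**Theorem 2.1.**

*(a) ([2, 22]) $K$ is an isomorphism from $L^2(0,\infty)$ onto $L^2_a(\Delta)$.*

*(b) ([16]) $L^2_a(D_r)=L^2_a(\Delta)+L^2_a(r-\Delta)$.*

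*(c) ([16]) For every $T>0$, the states reached at time $T$ from zero by the heat equation on $I$, with Dirichlet data in $L^2(0,T;\mathbb R^2)$, form the space $L^2_a(D)$.*

Part (a) is the Paley–Wiener theorem for the Bergman space of a half-plane, written in the variables $\xi^2$ and $1/(4s)$.

Let $b_\pm$ be the cubic polynomial that vanishes at both endpoints and satisfies $b_\pm''=(1\pm x)/2$. Set $b_{j,\pm}=A^{-j}b_\pm$. Among the derivatives of even order of this polynomial at the two endpoints, the only nonzero one is $b_{j,\pm}^{(2j+2)}(\pm1)=(-1)^j$. For $g=(g_-,g_+)$ define
$$Lg=\sum_\pm\int_0^\infty g_\pm(s)e^{-sA}b_\pm\,ds .$$
We call $g$ a *history* of $Lg$. Applying $e^{-tA}$ translates a history to the right by $t$. For $g\in L^2$ with bounded support, the method of images gives
$$(Lg)^{(4)}=-\sum_\pm\sum_{l\in\mathbb Z}\int_0^\infty k(s,\xi_\pm-4l)\,g_\pm(s)\,ds.\tag{2.1}$$
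If $g$ is supported in $[0,T]$, this is, up to sign, the state produced by the Dirichlet data $g_\pm(T-t)$. So $g\mapsto(Lg)^{(4)}$ maps $L^2(0,T;\mathbb R^2)$ onto $L^2_a(D)$.

Let $J\gamma(s)=\int_0^s\gamma$. If $\gamma$ vanishes on $(0,h)$, Fubini's theorem gives
$$\int_h^\infty\gamma(s)e^{-(s-h)A}b_j\,ds=\int_h^\infty (J^j\gamma)(s)\,e^{-(s-h)A}b\,ds.\tag{2.2}$$
We shall combine this with Hardy's inequality
$$\|s^{-a-j}J^j\gamma\|_{L^2(0,\infty)}\le2^j\|s^{-a}\gamma\|_{L^2(0,\infty)},\qquad a\ge0.\tag{2.3}$$
Let $\mathcal G_m$ be the Hilbert space of those $g$ for which $s^{-m_\pm}g_\pm\in L^2(0,\infty)$.

**Proposition 2.2.** *We have $L\mathcal G_m=\mathcal X_m$. Moreover, (1.3) holds, and $L$ maps $L^2(0,T;\mathbb R^2)$ onto $\mathcal X$ for every $T>0$.*

*Proof.* **First step.** We show that $\mathcal Y_m=L\mathcal G_m+\mathcal O$. Put $\Lambda z=(z/\xi)'$ and $\vartheta=\xi\partial_\xi$. Testing on powers of $\xi$ gives
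$$\Lambda^m(\xi^{2m+3}\phi)^{(4)}=\prod_c(\vartheta+c)\,\phi',$$
where $c$ runs over $2m+2$, $2m+3$, $2m+4$ and the odd integers in $[3,2m+1]$. For $c\ge2$, the operator $\vartheta+c$ has the right inverse $z\mapsto\int_0^1t^{c-1}z(t\xi)\,dt$. This operator is bounded on $L^2_a(D_r)$ and commutes with $\vartheta$, and its product with $\vartheta$ is bounded too. Hence the left-hand side runs over $\bigcup_{r>2}L^2_a(D_r)$ as $\phi$ runs over $\mathcal W_{m+4}$.

For $r>2$ we have $\overline{D_2}\subset r-\Delta$. Also, $K\gamma$ is entire if $\gamma$ vanishes on $(0,1)$. By Theorem 2.1(a) and (b), the above union therefore coincides with $K(L^2(0,1))$ modulo $\mathcal O$. Now $\Lambda k=-k/(2s)$, and $\Lambda z\in\mathcal O$ implies $z\in\mathcal O$. Thus
$$\partial_\xi^4\big(\xi^{2m+3}\mathcal W_{m+4}\big)+\mathcal O=K\big(s^mL^2(0,1)\big)+\mathcal O .$$
The part of $Lg$ coming from $s>1$ is entire. For the remaining part, the terms with $l\neq0$ in (2.1) sum to an element of $\mathcal O$. Four integrations prove the claim.

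**Second step.** By the closed graph theorem, $L$ is continuous from $\mathcal G_m$ to $C^{2m_++2}([0,1])$ and to $C^{2m_-+2}([-1,0])$. If $g$ vanishes near $0$, all even derivatives of $Lg$ vanish at $\pm1$. Such $g$ are dense, so $L\mathcal G_m\subset\mathcal X_m$.

The inclusion $\subset$ in (1.3) is clear. Given $f$ in the right-hand side, choose $g\in L^2(0,T;\mathbb R^2)$ with $(Lg)^{(4)}=f^{(4)}$. Then $f-Lg$ is a cubic satisfying the four boundary conditions, so it is zero. This proves the second sentence of the proposition. Translating histories, we also get, for all $m$ and $t>0$,
$$e^{-tA}X\subset e^{-tA/2}\mathcal X\subset L\mathcal G_m .$$

**Third step.** It remains to show that every $f\in\mathcal O\cap\mathcal X_m$ lies in $L\mathcal G_m$. Let $n=\max m_\pm$. Choose $\gamma\in L^2(0,1;\mathbb R^2)$ with $(L\gamma)^{(4)}=(-1)^nf^{(2n+4)}$. Then $f-A^{-n}L\gamma$ is a polynomial of degree at most $2n+3$. Comparing even derivatives at $\pm1$ shows that it is a combination of the $b_{j,\pm}$ with $m_\pm<j\le n$.

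Now $A^{-n}L\gamma$ has the history $J^n\gamma$, and $b_{j,\pm}$ has the history $s^{j-1}/(j-1)!$ in the component $\pm$. The restrictions of these histories to $(0,1)$ belong to $\mathcal G_m$. Their tails contribute elements of $e^{-A}X$, which lie in $L\mathcal G_m$ by the second step. ∎

We give $\mathcal X_m$ the quotient norm of $\mathcal G_m$. The closed graph theorem yields the following facts.

- $\mathcal X_m$ embeds continuously in $\mathcal X$, in $C^{2m_++2}([0,1])$ and in $C^{2m_-+2}([-1,0])$.
- For $t>0$, the operator $e^{-tA}:X\to\mathcal X_m$ is bounded. It is compact, since it factors through $e^{-tA/2}$.
- $\|f\|_{\mathcal X}$ is equivalent to $\|f^{(4)}\|_{L^2(D)}$. In particular, $\|\varphi_k\|_{\mathcal X}\le Ce^{Ck}$.

Since histories vanishing near $0$ are dense, the second fact shows that the $\varphi_k$ span a dense subspace of $\mathcal X_m$.

By the Leibniz rule and Poincaré's inequality, multiplication by $\mu\in\mathcal O$ preserves $\mathcal Y_m$. So, for $w\in\mathcal X_m$,
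$$\mu w=B_m^\mu w+\sum_\pm\sum_{j=0}^{m_\pm}(-1)^j(\mu w)^{(2j+2)}(\pm1)\,b_{j,\pm},\tag{2.4}$$
with $B^\mu_mw\in\mathcal X_m$. The operator $B^\mu_m$ has closed graph and is therefore bounded.

**Proposition 2.3.** *If $u_0\in\mathcal X$, the solution of (1.1) belongs to $C([0,T];\mathcal X)$. As an element of this space it is a $C^1$ function of $(u_0,p)$, bounded on bounded sets. Moreover, $U_p(t,s)$ is bounded from $X$ to $\mathcal X$ whenever $t>s$.*

*Proof.* Translation of histories shows that $e^{-tA}$ is a strongly continuous contraction semigroup on $\mathcal X$. Let $w\in C([0,T];\mathcal X)$ and decompose $Vw$ by (2.4) with $m=(0,0)$. In Duhamel's integral, the coefficients of $b_\pm$ provide a history. The integral is therefore continuous in $\mathcal X$, and
$$\Big\|\int_s^te^{-(t-r)A}V(r)w(r)\,dr\Big\|_{\mathcal X}\le C_T\|p\|_{L^2(s,t)}\sup_{[s,t]}\|w\|_{\mathcal X}.\tag{2.5}$$
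Duhamel's equation is then solved by a Neumann series on finitely many intervals on which $\|p\|_{L^2}$ is small. The operator being inverted is affine in $p$, and the first two assertions follow.

For the last one we split time and frequencies, in the spirit of [19]. Choose $s=t_0<t_1<\cdots$ tending to $t$, with $t_j-t_{j-1}=cj^{-3/2}$, and put $U_j=U_p(t_j,t_{j-1})$. Then $\|A^{1/2}U_j\|\le Cj^{3/4}$. Hence the projection $\Pi_j$ onto the first $O(j^{3/4})$ eigenfunctions can be chosen so that $\|(1-\Pi_j)U_j\|\le1/2$.

For $v_0\in X$ set $v_j=(1-\Pi_j)U_jv_{j-1}$, so that $\|v_j\|\le2^{-j}\|v_0\|$. Then
$$U_p(t,s)v_0=\sum_{j\ge1}U_p(t,t_j)\Pi_jU_jv_{j-1}.$$
The $j$-th term has norm at most $Ce^{Cj^{3/4}}2^{-j}\|v_0\|$ in $\mathcal X$, and these bounds are summable. ∎

We also need Sturm's monotonicity property.

**Lemma 2.4.** *If $U_p(t,0)u_0\in\Sigma(\sigma,n)$, then $u_0\in\Sigma(\sigma,n)$.*

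*Proof.* The set $\Sigma(\sigma,n)$ is open. It consists of the $v$ that have Lebesgue points $x_0<\dots<x_n$ with $\sigma(-1)^iv(x_i)>0$. So its complement is closed and invariant under multiplication by positive continuous functions.

The complement is also invariant under $(1+\varepsilon A)^{-1}$. Indeed, if $w+\varepsilon Aw=v$, then $\int vw=\int(w^2+\varepsilon w'^2)>0$ on each component of $\{w\neq0\}$. Thus $v$ takes the sign of $w$ on a subset of positive measure of that component.

The exponential formula and the Lie–Trotter formula give invariance for piecewise constant controls. The general case follows by density. ∎

## 3. Proof of Theorem 1.1

In this section, states and controls are written as functions of the remaining time $h=T-t$. The final state thus corresponds to $h=0$.

Fix $m$. For $0\le h\le1$ define
$$\|w\|_h^2=\min\Big\{\sum_\pm\int_0^\infty(h+s)^{-2m_\pm}g_\pm(s)^2\,ds\ :\ Lg=w\Big\}.$$
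For $h=0$ this is the norm of $\mathcal X_m$. For $h>0$, the maps $\gamma\mapsto L((h+s)^{m_\pm}\gamma_\pm)$ are bounded surjections from $L^2$ onto $\mathcal X$ which depend polynomially on $h$. Hence $\|\cdot\|_h$ is an equivalent norm on $\mathcal X$, and $\|w\|_{\mathcal X}\le C\|w\|_h$ uniformly in $h$. For the same reason, the minimizing $\gamma$ depends continuously on $(h,w)\in(0,1]\times\mathcal X$. Translation of histories gives
$$\|e^{-(s-h)A}w\|_h\le\|w\|_s,\qquad 0\le h\le s\le1.\tag{3.1}$$

At each endpoint put $\alpha_i^h(w)=\partial_\xi^{2i+1}(e^{-hA}w)|_{\xi=0}$. By (3.1), $|\alpha^h_i(w)|\le C\|w\|_h$ for $i\le m$. For $h>0$ define
$$N_h(w)=\|w\|_h+\sum_\pm\sum_{i<m_\pm}h^{i-m_\pm}|\alpha^h_{i,\pm}(w)| .$$
Finally, set $\rho=|\xi|+\sqrt h$ and
$$H_k(h,\xi)=e^{-h\partial_\xi^2}\frac{\xi^k}{k!}=\sum_{2l\le k}\frac{(-h)^l\xi^{k-2l}}{l!\,(k-2l)!}.$$
For $h>0$ this is a rescaled Hermite polynomial, with $k$ simple real zeros.

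**Lemma 3.1.** *Let $\mu\in\mathcal O$. For $0<h\le1$ and $w\in\mathcal X$ we have, at each endpoint,*
$$\Big|\partial_\xi\Big(w-\sum_{i=0}^m\alpha_i^h(w)H_{2i+1}(h,\cdot)\Big)\Big|\le C\|w\|_h\,\rho^{2m+1},\tag{3.2}$$
$$|w|\le CN_h(w)\rho^{2m+1},\qquad|\alpha_i^h(\mu w)|\le CN_h(w)h^{m-i}\quad(i\le m).\tag{3.3}$$
*Moreover, there are $\tilde w\in\mathcal X$ and numbers $c_{j,\pm}$, continuous in $(h,w)$, such that*
$$\mu w=\tilde w+\sum_\pm\sum_{j=0}^{m_\pm}c_{j,\pm}b_{j,\pm},\qquad\|\tilde w\|_h\le C\|w\|_h,\qquad|c_{j,\pm}|\le CN_h(w)h^{m_\pm-j}.\tag{3.4}$$
*The constant $C$ is independent of $h$ and $w$.*

*Proof.* Let $g$ be the minimizing history of $w$. Set $w_\pm=\int_0^hg_\pm(s)e^{-sA}b_\pm\,ds$ and $w_0=w-w_+-w_-$. Then
$$\|w_0\|_{\mathcal X_m}+h^{-m_+}\|w_+\|_{\mathcal X_{(m_-,0)}}+h^{-m_-}\|w_-\|_{\mathcal X_{(0,m_+)}}\le C\|w\|_h .$$
Consider the endpoint $+1$. On $[0,1]$, the function $w_0+w_-$ is bounded in $C^{2m+2}$ by $C\|w\|_h$, and $w_+$ is bounded in $C^2$ by $Ch^m\|w\|_h$. Let $P(\xi)$ be the sum of their Taylor polynomials at $\xi=0$, of degrees $2m+1$ and $1$ respectively. It is odd, and its coefficients are $O(\|w\|_h)$.

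Extend $w$ to an odd $4$-periodic function of $\xi$. Then
$$|(w-P)'|\le C\|w\|_h\rho^{2m+1},\qquad|w-P|\le C\|w\|_h\rho^{2m+2}\qquad\text{on }\mathbb R .$$
For $|\xi|\le1$ this is Taylor's formula. For $|\xi|>1$ it follows from the boundedness of $w$ and $w'$.

Write $P=\sum_{i\le m}\beta_iH_{2i+1}(h,\cdot)$. On the extension, $e^{-hA}$ acts as convolution with the Gaussian kernel, which sends $H_k(h,\cdot)$ to $\xi^k/k!$. By scaling,
$$|\alpha_i^h(w)-\beta_i|\le C\|w\|_h\,h^{m-i+1/2}.$$
This proves (3.2). It also gives $|\beta_i|\le CN_h(w)h^{m-i}$ for $i\le m$, and hence the first bound in (3.3). Convolving the extension of $\mu w$ with the derivatives of the Gaussian gives the second. In addition, we obtain
$$|\partial_\xi^{2i+1}(w_0+w_-)|_{\xi=0}|\le CN_h(w)h^{m-i},\qquad i\le m .$$
The same arguments apply at $-1$.

Now apply (2.4) to $w_0$, $w_+$ and $w_-$ in their respective spaces, and set
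$$\tilde w=B^\mu_mw_0+B^\mu_{(m_-,0)}w_++B^\mu_{(0,m_+)}w_- .$$
The bound on $\tilde w$ follows from $\|y\|_h\le\|y\|_{\mathcal X_m}$, from $\|y\|_h\le h^{-m_+}\|y\|_{\mathcal X_{(m_-,0)}}$, and from the symmetric inequality. The coefficient $c_{j,+}$ equals $(-1)^j(\mu(w_0+w_-))^{(2j+2)}(1)$, plus $(\mu w_+)''(1)$ when $j=0$. The Leibniz rule gives its bound, and $c_{j,-}$ is treated in the same way. Continuity follows from that of the minimizer. ∎

**Lemma 3.2.** *Let $0<\tau\le1$, $y_\tau\in\mathcal X$ and $w\in C([0,\tau];\mathcal X)$. Put $\nu(s)=N_s(w(s))$ and*
$$y(h)=e^{-(\tau-h)A}y_\tau-\int_h^\tau e^{-(s-h)A}V(s)w(s)\,ds .$$
*Then, for $0<h\le\tau$ and with $C$ independent of $\tau$,*
$$\|y(h)\|_h\le\|y_\tau\|_\tau+C\|\nu p\|_{L^2(h,\tau)}.\tag{3.5}$$
*If $\nu$ is bounded, then $y(0)\in\mathcal X_m$, estimate (3.5) holds for $h=0$, and*
$$\alpha_i^h(y(h))=\alpha_i^0(y(0))+\int_0^h\alpha_i^s(V(s)w(s))\,ds,\qquad i\le m.\tag{3.6}$$

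*Proof.* Decompose each $\mu_lw(s)$ by (3.4). The terms $\tilde w$ are estimated by (3.1). Each remaining term has the form $\gamma(s)b_j$, where $|\gamma|\le C\nu|p|s^{m-j}$. Extend $\gamma$ by zero outside $(h,\tau)$. By (2.2), the contribution of this term has norm $\|\cdot\|_h$ at most $\|s^{-m}J^j\gamma\|_{L^2}$. Hardy's inequality (2.3) then gives (3.5).

For (3.6), apply $\alpha_i^0$ to the identity $y(0)=e^{-hA}y(h)-\int_0^he^{-sA}Vw\,ds$. The functional commutes with the integral over $(\delta,h)$. The integral over $(0,\delta)$ tends to zero in $\mathcal X_m$ as $\delta\to0$, by (3.5). ∎

**Remark 3.3.** Let $y$ be a finite sum of functions as in Lemma 3.2, each with $\nu$ bounded. Suppose that $\alpha_i^0(y(0))=0$ for $i<m$, at both endpoints. By (3.3), (3.5) and (3.6), $\sup_hN_h(y(h))$ is at most the sum of the corresponding quantities $\|y_\tau\|_\tau+C\|p\|_{L^2}\sup\nu$.

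To exclude vanishing of infinite order we use Poon's frequency function [23].

**Lemma 3.4.** *Let $u\in C([0,\tau];\mathcal X)$ be a nonzero solution of (1.1). At each endpoint, the bound $|u(h)|\le C\rho^{2m+1}$ holds uniformly in $h$ for only finitely many $m$.*

*Proof.* Use the scalar product of $L^2((0,2),G\,d\xi)$, where $G=h^{-1/2}e^{-\xi^2/4h}$. Put
$$\mathcal Lu=-u_{\xi\xi}+\frac{\xi}{2h}u_\xi,\qquad E_0=\langle u,u\rangle,\qquad E_1=\langle\mathcal Lu,u\rangle=\langle u_\xi,u_\xi\rangle .$$
Backward uniqueness gives $E_0>0$. Since $u_h=-u_{\xi\xi}+Vu$ and $G_h=G_{\xi\xi}$, integration by parts yields
$$E_0'=2\langle u,\mathcal Lu+Vu\rangle,\qquad(hE_1)'=2h\langle\mathcal Lu,\mathcal Lu+Vu\rangle+(u_\xi^2G)|_{\xi=2}.$$
With $r=\mathcal Lu-(E_1/E_0)u$, it follows that
$$\Big(\frac{hE_1}{E_0}\Big)'\ge\frac{2h}{E_0}\langle r,r+Vu\rangle\ge-\frac h2\|V(h)\|_\infty^2 .$$
Thus $hE_1/E_0\le C_0$ on $(0,\tau]$. Therefore $E_0'/E_0\le2C_0/h+2\|V\|_\infty$, and $E_0(h)\ge ch^{2C_0}$. On the other hand, the bound in the statement implies $E_0(h)\le Ch^{2m+1}$. ∎

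*Proof of Theorem 1.1(i).* By Proposition 2.3, $u\in C([0,\tau];\mathcal X)$ for small $\tau$. Call $m$ *admissible* if $N_h(u(h))$ stays bounded as $h\to0$. The pair $(0,0)$ is admissible. By (3.3) and Lemma 3.4, there is an admissible $m$ for which $m_-+m_+$ is maximal. Lemma 3.2, with $y=w=u$, shows that $f\in\mathcal X_m$ and that $\alpha_i^0(f)=0$ for $i<m$.

**First step: $f\in\mathcal E_m$.** Suppose, for instance, that $\alpha^0_{m_+,+}(f)=0$. Let $m'=(m_-,m_++1)$, and let $\nu(h)$ be $N_h(u(h))$ computed with $m'$. Admissibility of $m$ gives $\nu(h)\le C/h$.

Identity (3.6) is available for all $i<m'_\pm$, with $\alpha_i^0(f)=0$. Using (3.3) and (3.5) with $m'$, we obtain
$$\nu(h)\le\|u(\tau)\|_\tau+C\|\nu p\|_{L^2(h,\tau)}+C\int_0^h\frac sh\,\nu(s)|p(s)|\,ds .$$
For $\delta>0$ let $\omega(h)=\min(1,h/\delta)$. Then $M_\delta=\sup\omega\nu$ is finite. Since $\omega$ is nondecreasing and $\omega(h)/h$ is nonincreasing,
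$$M_\delta\le\|u(\tau)\|_\tau+C\|p\|_{L^2(0,\tau)}M_\delta .$$
Choose $\tau$ so that $C\|p\|_{L^2(0,\tau)}\le1/2$, and let $\delta\to0$. We find that $m'$ is admissible, which contradicts maximality.

**Second step: zeros near an endpoint.** Put $a=\alpha_m^0(f)\neq0$. By (3.3) and (3.6), $\alpha^h_i(u(h))=\alpha^0_i(f)+o(h^{m-i})$ for $i\le m$. So (3.2) gives
$$\partial_\xi\big(u(h)-aH_{2m+1}(h,\cdot)\big)=o(\rho^{2m})\qquad\text{as }\rho\to0 .$$
For $R$ large and $\delta$ small, $u(h)$ therefore has no zero in $R\sqrt h\le\xi\le\delta$. On $0\le\xi\le R\sqrt h$, the rescaled solution converges in $C^1$ to $aH_{2m+1}(1,\cdot)$. Hence, for small $h$, $u(h)$ has exactly $m$ zeros in $0<\xi\le\delta$, all simple. Moreover, $\partial_\xi u(h)|_{\xi=0}$ is nonzero, with the sign of $(-1)^ma$.

**Third step: interior zeros.** Let $x_0\in I$ be a zero of $f$ of multiplicity $k$. Since $u(h)\to f$ locally uniformly in $D$, Hurwitz's theorem allows at most $k$ zeros of $u(h)$ near $x_0$, counted with multiplicity.

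For $0\le s\le1$, set $a_j(s)=r^{j-k}\partial_x^ju(r^2s,x_0)$. The equation gives
$$a_j'=-a_{j+2}+\sum_{i\le j}\varepsilon_{ij}a_i\quad(j\le k),\qquad\|\varepsilon_{ij}\|_{L^1(0,1)}\le C\int_0^{r^2}|p| .$$
Here $a_{k+1}$ and $a_{k+2}$ are $O(r)$, while $a_j(0)=0$ for $j<k$ and $a_k(0)=f^{(k)}(x_0)$. Gronwall's lemma and Taylor's formula show that
$$r^{-k}u(r^2,x_0+ry)\to f^{(k)}(x_0)H_k(1,y)\qquad\text{as }r\to0,$$
locally uniformly in $y$. Thus $u(h)$ has exactly $k$ real zeros near $x_0$, all simple.

Uniform convergence excludes any other zero, and (i) follows. ∎

*Proof of Theorem 1.1(ii).* Let $f\in\mathcal E_m$ and $a_\pm=\alpha^0_{m_\pm,\pm}(f)\neq0$. By (H2), there are $\chi_\pm$ in the span of the $\mu_j$ such that $\partial_{\xi_\pm}\chi_\pm=(-1)^{m_\pm}/a_\pm$ at $\pm1$ and $\chi_\pm'(\mp1)=0$. For $q\in L^2(0,\infty;\mathbb R^2)$ put $V_q=q_-\chi_-+q_+\chi_+$.

**First step: a reference trajectory.** Let $0<\eta\le1$. The eigenfunctions span a dense subspace of $\mathcal X_m$. So there is a finite combination $f_\eta$ of them such that $\|f-f_\eta\|_0\le\eta$ and $\alpha_i^0(f_\eta)=\alpha_i^0(f)$ for $i\le m$, at both endpoints.

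The function $z(h)=e^{hA}f_\eta$ solves the free equation. If $\tau$ is small enough, depending on $\eta$, then
$$N_h(z(h))=\|z(h)\|_h\le\|f\|_0+2,\qquad0<h\le\tau .$$
Moreover, for $i\le m$,
$$\partial_\xi^{2i+1}z(s)|_{\xi=0}=a\frac{(-s)^{m-i}}{(m-i)!}+O_\eta(s^{m-i+1}).$$
By (2.4) and the Leibniz rule, the principal part of $V_q(s)z(s)$ is
$$F_q(s)=\sum_\pm q_\pm(s)\sum_{j=0}^{m_\pm}\frac{(2j+2)s^{m_\pm-j}}{(m_\pm-j)!}\,b_{j,\pm}.$$
More precisely, $V_qz-F_q$ is the sum of a term of size $O(|q|)$ in $\mathcal X_m$ and of terms $O_\eta(|q|s^{m_\pm-j+1})\,b_{j,\pm}$. By (2.2) and (2.3),
$$\Big\|\int_0^\tau e^{-sA}(V_qz-F_q)\,ds\Big\|_0\le C_\eta\sqrt\tau\,\|q\|_{L^2}.\tag{3.7}$$

**Second step: inversion of the principal part.** By (2.2), $\int_0^\infty e^{-sA}F_q\,ds=LMq$, where, in each component,
$$Mq=\sum_{j=0}^m\frac{2j+2}{(m-j)!}J^j(s^{m-j}q).$$
The binomial formula gives
$$J^2Mq(h)=2\int_0^h\sum_{j=0}^m\frac{(h-s)^{j+1}s^{m-j}}{j!\,(m-j)!}\,q(s)\,ds=\frac{2h^m}{m!}J^2q(h).$$
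So $M:L^2\to\mathcal G_m$ has the inverse $g\mapsto\frac{m!}2(s^{-m}J^2g)''$, which is bounded by (2.3). By Proposition 2.2, $LM:L^2\to\mathcal X_m$ has a bounded right inverse.

For $0\le h\le\tau$ define
$$Y_q(h)=-\int_h^\tau e^{-(s-h)A}V_qz\,ds-\int_\tau^\infty e^{-(s-h)A}F_q\,ds .$$
The values of $q$ beyond $\tau$ serve only to select the initial state. By (2.2) and (2.3), $\|Y_q(\tau)\|_\tau\le C\|q\|_{L^2}$. By (3.7), for small $\tau$ the map $q\mapsto Y_q(0)$ is close to $-LM$ in operator norm. It therefore has a right inverse $R:\mathcal X_m\to L^2$, with norm bounded independently of $\eta$ and $\tau$.

**Third step: a fixed point.** Consider the Banach space of pairs $(q,y)\in L^2\times C([0,\tau];\mathcal X)$ for which the norm $\|q\|_{L^2}+\sup_{h>0}N_h(y(h))$ is finite. For such a pair put
$$Z(h)=-\int_h^\tau e^{-(s-h)A}V_q\,y\,ds,\qquad q_0=R(f-f_\eta),\qquad q_1=-RZ(0),$$
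and define
$$\Psi(q,y)=(q_0,Y_{q_0})+(q_1,Y_{q_1}+Z).$$
We have $Y_{q_0}(0)=f-f_\eta$ and $(Y_{q_1}+Z)(0)=0$, so Remark 3.3 applies to both terms. The first is constant and has norm at most $C\eta$. The second is bilinear in $(q,y)$ and has norm at most $C\|q\|_{L^2}\sup_hN_h(y(h))$. The constant $C$ does not depend on $\eta$ or $\tau$.

For small $\eta$, the map $\Psi$ is thus a contraction of the closed ball of radius $2C\eta$. If $(q,y)$ is its fixed point, then $u=z+y$ solves (1.1) with potential $V_q$, and its final state is $f$. ∎

## 4. Proof of Theorems 1.2 and 1.3

We assume (H2) and (H3) until Theorem 1.2 is proved.

Give $\mathcal L(X)$ the topology of uniform convergence on compact sets. Composition is separately continuous, and strongly convergent sequences converge in this topology. Let $\mathcal S_\tau$ be the closure of the set of all $U_p(t,0)$ with $0<t\le\tau$, and let $\mathcal S=\bigcap_{\tau>0}\mathcal S_\tau$. Then $\mathcal S_\tau\mathcal S_{\tau'}\subset\mathcal S_{\tau+\tau'}$, so $\mathcal S$ is a closed semigroup.

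Let $\Gamma$ be the group generated by the flows of smooth vector fields with compact support in $I$. It acts transitively on increasing $n$-tuples of points of $I$, for every $n$. The next lemma adapts the limits of [9, 12, 13].

**Lemma 4.1.** *$\mathcal S$ contains the multiplication by $e^\phi$ for every $\phi\in C(\overline I)$, and the operator $C_\Phi w=w\circ\Phi$ for every $\Phi\in\Gamma$.*

*Proof.* For $\phi\in C^\infty(\overline I)$ and $w\in D(A)$,
$$-e^\phi Ae^{-\phi}w=w''-2\phi'w'-\phi''w+\phi'^2w,\qquad\langle-e^\phi Ae^{-\phi}w,w\rangle\le\int_I\phi'^2w^2 .$$
The Trotter–Kato theorem [20, Section III.4], with core $C_c^\infty(I)$, gives the strong limits
$$e^{-\tau A+\phi}\to e^\phi,\qquad e^{\phi/\sqrt\tau}e^{-\tau A}e^{-\phi/\sqrt\tau}\to e^{\phi'^2}\qquad(\tau\to0).\tag{4.1}$$
Hence the closed convex cone $\{\phi:e^{s\phi}\in\mathcal S\text{ for all }s\ge0\}$ has the properties listed in (H3). It therefore equals $C(\overline I)$.

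By the Lie–Trotter formula, $e^{-\tau A+\psi}\in\mathcal S_{2\tau}$ for all $\psi\in C(\overline I)$. Let $\phi'\in C_c^\infty(I)$. Then $\mathcal S_{3\tau}$ contains
$$e^{\phi/\tau}e^{-\tau A-\phi'^2/\tau}e^{-\phi/\tau}=\exp(-\tau A-2\phi'\partial_x-\phi'').$$
These generators are dissipative. By the same theorem, the operators converge strongly to $w\mapsto\sqrt{\Phi'}\,w\circ\Phi$, where $\Phi$ is the time-one flow of $-2\phi'$. Multiplying by $(\Phi')^{-1/2}$ gives $C_\Phi$. ∎

**Lemma 4.2.** *Let $w\in\Sigma(\sigma,n)$. Let $v\in C^1(\overline I)$ have exactly $n$ zeros in $I$, all simple, and sign $\sigma$ near $-1$. Then $w$ can be steered arbitrarily close to $v$ in $X$, in arbitrarily small time.*

*Proof.* After a short free evolution we may suppose that $w$ is continuous. Choose compact intervals $I_0<\dots<I_n$ in $I$ on which $\sigma(-1)^iw>0$. Choose compact intervals $I_0'<\dots<I'_n$ which nearly exhaust the components of $\{v\neq0\}\cap I$. Take $\Phi\in\Gamma$ with $\Phi(I_i')=I_i$.

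Consider the function equal to $v/(w\circ\Phi)$ on $\bigcup I'_i$ and to zero elsewhere. It is a bounded pointwise limit of positive continuous functions. So $v$ lies in the closure of the set of functions $e^\phi C_\Phi w$, and Lemma 4.1 applies. ∎

The passage to exact controllability does not require the linearized system to be controllable.

**Proposition 4.3.** *Let $\bar u\in C([0,\tau];\mathcal X)$ be a solution of (1.1), with $v=\bar u(0)$ and $f=\bar u(\tau)\in\mathcal E_{(0,0)}$. For every $\varepsilon>0$ there are $\tau_1\in[\tau,\tau+\varepsilon)$ and an open neighborhood $W$ of $v$ in $X$ such that $f\in S_{\tau_1}(w)$ for all $w\in W$.*

*Proof.* Let $\bar V$, $\bar p$ and $U$ be the potential, the control and the propagator of $\bar u$. By (H2), there are $\chi_\pm$ in the span of the $\mu_j$ such that $\chi_\pm f-b_\pm\in\mathcal X$. For $w\in X$ and $q\in L^2(\tau/2,\tau;\mathbb R^2)$, let $F(w,q)$ be the state at time $\tau$ issued from $w$ with potential $\bar V+V_q$, where $V_q=\sum_\pm q_\pm\chi_\pm$. By Proposition 2.3, $F$ is a $C^1$ map into $\mathcal X$.

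**First step.** If $y$ is the solution of the linearized equation, then
$$\partial_qF(v,0)q=-\int_{\tau/2}^\tau e^{-(\tau-s)A}(V_q\bar u+\bar Vy)\,ds .$$
Compare this with $-L(q(\tau-\cdot))$, which maps onto $\mathcal X$ by Proposition 2.2. In the difference, the integral over $(\tau/2,\tau-\delta)$ defines a compact operator, because it factors through $e^{-\delta A}$. By (2.5), the integral over $(\tau-\delta,\tau)$ has operator norm at most
$$C\Big(\sqrt\delta+\sup_{[\tau-\delta,\tau]}\|\bar u-f\|_{\mathcal X}+\|\bar p\|_{L^2(\tau-\delta,\tau)}\Big),$$
which tends to zero with $\delta$. So the difference is compact. The range $\mathcal R$ of $\partial_qF(v,0)$ is therefore closed and has finite codimension $N$.

**Second step.** The space $U(\tau,0)X$ is dense in $\mathcal X$. Indeed, $U(s,0)$ has dense range in $X$, so the closure of this space contains $U(\tau,s)X$ for every $s<\tau$. By (2.5), $U(\tau,s)w\to w$ in $\mathcal X$ as $s\to\tau$, for each $w\in\mathcal X$.

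Let $\mu$ be a nonconstant potential among the $\mu_j$. For $a\le b$ and $c$ in $I$, the step function $a1_{x<c}+b1_{x>c}$ is an almost everywhere limit of elements of $\Gamma$. So the closed span in $X$ of the functions $(\mu\circ\Phi)v$ contains $(\mu(a)1_{x<c}+\mu(b)1_{x>c})v$. Hence it contains $v$ and all the functions $1_{x>c}v$. As $v$ is analytic and nonzero, this closed span is $X$.

We can therefore choose $\psi_i=\mu\circ\Phi_i$, $1\le i\le N$, so that the vectors $U(\tau,0)(\psi_iv)$ span a complement of $\mathcal R$. The implicit function theorem gives $C^1$ maps $q(w)$ and $\zeta(w)\in\mathbb R^N$, defined near $v$ in $X$ and vanishing at $v$, such that
$$F(w,q(w))=f+\sum_{i=1}^N\zeta_i(w)\,U(\tau,0)(\psi_iv).$$
Any zero of $\zeta$ can thus be steered to $f$ in time $\tau$. If $N=0$ we are done. Otherwise put $v_\theta=e^{\sum\theta_i\psi_i}v$ for $\theta\in\mathbb R^N$. Differentiating the identity gives $\zeta(v_\theta)=\theta+o(\theta)$. Fix $r>0$ such that $|\zeta(v_\theta)-\theta|\le r/2$ for $|\theta|\le r$.

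**Third step.** We have
$$e^{\sum\theta_i\psi_i}=\prod_iC_{\Phi_i}e^{\theta_i\mu}C_{\Phi_i}^{-1}.$$
Replace the factors one at a time, starting from the left. Each $C_{\Phi_i}^{\pm1}$ is replaced by a propagator of small duration, using Lemma 4.1. Each $e^{\theta_i\mu}$ is replaced by $e^{-\delta A+\theta_i\mu}$ with $\delta$ small. The latter operators are uniformly Lipschitz in $\theta_i\in[-r,r]$, so the convergence in (4.1) is uniform in $\theta_i$.

At each stage, the factors already replaced are bounded uniformly in $\theta$, and the remaining ones send $v$ into a compact set. Thus the total error can be made arbitrarily small. We obtain propagators $P_\theta$, continuous in $\theta$ and of one common duration less than $\varepsilon$, such that $P_\theta v$ is uniformly close to $v_\theta$.

For all $w$ in a neighborhood $W$ of $v$, we then have $|\zeta(P_\theta w)-\theta|\le r$ whenever $|\theta|\le r$. Brouwer's theorem, applied to $\theta\mapsto\theta-\zeta(P_\theta w)$, yields a $\theta$ with $\zeta(P_\theta w)=0$. ∎

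*Proof of Theorem 1.2.* The inclusion $\subset$ follows from Theorem 1.1(i) and Lemma 2.4.

Conversely, let $f\in\mathcal E$, $\sigma=\sigma(f)$, $n=n(f)$, and $u_0\in\Sigma(\sigma,n)$. By Theorem 1.1(ii), some trajectory ends at $f$. By part (i), shortly before the final time its states lie in $\mathcal E_{(0,0)}$, have exactly $n$ zeros in $I$, all simple, and have sign $\sigma$ near $-1$.

Apply Proposition 4.3 between two such times, and then follow the trajectory to its end. This gives such a state $v$, an open neighborhood $W$ of $v$, and a time $\tau_1<T/3$ in which every element of $W$ can be steered to $f$.

Let $\varphi=\sigma\varphi_{n+1}$, with eigenvalue $\lambda$. By Lemma 4.2, there is a propagator $P$ of duration $\tau_2<T/3$ such that $P\varphi\in W$. Put $T'=T-\tau_1-\tau_2$. Then $Pe^{-(T'-t)A}w\in W$ for all $(t,w)$ near $(0,e^{\lambda T'}\varphi)$. By Lemma 4.2 again, one such pair satisfies $w\in S_t(u_0)$.

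We steer $u_0$ to $w$, use the zero control for a time $T'-t$, apply $P$, and then go to $f$. The total time is $T$.

If $u_0\ge0$, then $u_0\in\Sigma(\sigma,n)$ only for $(\sigma,n)=(1,0)$. Together with (1.3), this gives (1.2). ∎

*Proof of Theorem 1.3.* Since (H2) fails, there is $(\beta_-,\beta_+)\ne0$ such that $\sum_\pm\beta_\pm V_x(t,\pm1)=0$ for every control. By symmetry we may assume $\beta_+\neq0$. By Proposition 2.3, every attainable state lies in one of the sets
$$\mathcal F_n=\{U_p(1/n,0)w:\ \|w\|_{\mathcal X}\le n,\ \|p\|_{L^2}\le n\}.$$
We show that each $\mathcal F_n$ is nowhere dense.

For $0<r\le1$ let $\ell_r^\pm(f)=rf^{(4)}(\pm(1-r))$ and $\kappa_r(s)=rk(s,r)=r^{-1}k(s/r^2,1)$. The functions $\kappa_r$ all have the same norm in $L^2(0,\infty)$, and they concentrate at $s=0$ as $r\to0$. By (2.1),
$$\ell_r^\pm(Lg)=-\int_0^1\kappa_rg_\pm\,ds+O(r\|g\|_{L^2}).\tag{4.2}$$
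Define $Q_r(f)=\sum_\pm\beta_\pm f'(\mp1)\ell_r^\pm(f)$.

Write the trajectories that define $\mathcal F_n$ in terms of the remaining time $h$. They are bounded in $\mathcal X\subset C^2(\overline I)$ and satisfy $\|u(h)-f\|_X\le C\sqrt h$. By interpolation, $u_x(h,\pm1)\to f'(\pm1)$ uniformly over these trajectories. Duhamel's formula and (2.4) therefore give
$$f=e^{-\delta A}u(\delta)-Lg+o(1)\quad\text{in }\mathcal X,\qquad g_\pm=2f'(\pm1)V_x(\cdot,\pm1)1_{(0,\delta)},$$
uniformly as $\delta\to0$. When (4.2) is inserted in $Q_r(f)$, the two integrals involving $g$ cancel. Letting first $r$ and then $\delta$ tend to zero, we find that $Q_r\to0$ uniformly on $\overline{\mathcal F_n}$.

Suppose that $\overline{\mathcal F_n}$ contains a ball. We may choose its center $f$ with $f'(-1)\neq0$. For small fixed $\varepsilon>0$, the ball contains all the functions $f_r=f+\varepsilon L(0,\kappa_r)$. They converge weakly to $f$, and (4.2) gives
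$$Q_r(f_r)\to-\varepsilon\beta_+f'(-1)\|\kappa_1\|_{L^2}^2\neq0 .$$
This is a contradiction.

Finally, the right-hand side of (1.4) contains a neighborhood of $\varphi_1$ or of $-\varphi_1$ in $\mathcal X$. By Baire's theorem, it is not meagre. ∎

## 5. Applications

We check (H3) by means of the following observation. Let $\mathcal K$ be a cone as in (H3). Let $\mu$ and $\psi$ be smooth, and suppose that $\pm\mu$, $\pm\psi$ and $-\mu'^2$ belong to $\mathcal K$. Then
$$\pm2\mu'\psi'=\lim_{\varepsilon\to0}\big[(\varepsilon^{-1}\mu'\pm\varepsilon\psi')^2-\varepsilon^{-2}\mu'^2\big]\in\mathcal K.\tag{5.1}$$

### 5.1. Two controls

Let $\mu_1=1+\cos x$ and $\mu_2=x+\sin x$. These functions are entire. Since $\mu_1'$ is odd, $\mu_2'$ is even, and neither vanishes at $1$, (H2) holds.

The identity $\mu_1'^2+\mu_2'^2=2\mu_1$ shows that $-\mu_2'^2\in\mathcal K$. In the variable $s=\tan(x/2)$ we have $\mu_2'\partial_x=\partial_s$ and $\mu_1=2/(1+s^2)$. By (5.1), the closed subspace $\mathcal K\cap(-\mathcal K)$ contains $1/(1+s^2)$ and all its derivatives.

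Suppose that a measure $\lambda$ annihilates these functions. Its convolution with $1/(1+s^2)$ is real analytic on $\mathbb R$ and flat at the origin, hence zero. Taking Fourier transforms gives $\lambda=0$. So (H3) holds, and Theorem 1.2 applies with $d=2$.

### 5.2. Trigonometric potentials

The potentials $1$, $\cos x$, $\sin x$ satisfy (H1) and (H2). Since $\sin^2x+\cos^2x=1$, formula (5.1) applies with $\mu=\cos x$ and with $\mu=\sin x$. By induction, $\mathcal K$ contains all trigonometric polynomials. These are dense in $C(\overline I)$, so Theorem 1.2 applies.

### 5.3. Some targets

Take either of the two families above, any $T>0$, and $u_0\ne0$.

For $c>0$, the state $\sigma c\varphi_k$ is attainable if and only if $u_0\in\Sigma(\sigma,k-1)$. In particular, the ground state solution is reached at time $T$ exactly when $u_0$ is positive on a set of positive measure.

The function $\varphi_1^3$ is positive in $I$ but belongs to $\mathcal E_{(1,1)}$. It is attainable if and only if $u_0\in\Sigma(-1,2)$, so the initial state must change sign at least twice.

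Finally, let
$$\psi(x)=(1-x^2)^5\big((x-\tfrac12)^2+\tfrac14\big)^{7/2}.$$
Then $\psi\in\mathcal X$, but $\psi^{(5)}$ is not square integrable near the point $(1+i)/2$ of $\partial D$. The state $\varphi_1+\psi$ satisfies (1.2), so it is attainable from every nonzero $u_0\ge0$. The state $\varphi_1^3+\psi$ is also a positive element of $\mathcal X$. However, it vanishes to third order at $\pm1$ and does not belong to $\mathcal Y_{(1,1)}$. It is therefore not attainable from any initial state.
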